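\documentclass[aip,jcp,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Proving convergence of target measure Mahalanobis diffusion maps via kernel symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rare transitions in molecular systems are often modeled by a reversible diffusion in a few collective variables. The target measure Mahalanobis diffusion map ({\tt tm-mmap}) of Evans, Cameron, and Tiwary approximates the generator of this diffusion from enhanced sampling data. Their convergence proof rests on a second-order expansion of the Mahalanobis kernel operator, which is computed in a separate paper. In this work, the convergence theorem is given a short, self-contained proof. The generator is written in terms of functions that are symmetric in the two endpoints of a jump. A single first-order Taylor expansion then produces the limit directly in divergence form, using only the mass, mean, and covariance of a Gaussian. An elementary estimate controls long jumps on unbounded domains without any growth condition on the target measure. The argument needs one derivative of the diffusion matrix, the target measure, and the sampling density, and two derivatives of the test function.
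\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Committors, reactive currents, and transition rates of a molecular system are determined by the generator of its dynamics. In collective variables, this generator has an anisotropic, position-dependent diffusion matrix. It often has to be discretized on a point cloud, and the points typically come from a biased simulation, since unbiased trajectories seldom visit the transition region.

The diffusion maps of Coifman and Lafon\cite{CL} provide such discretizations for isotropic diffusions. Anisotropy was brought in by the Mahalanobis kernel of Singer and Coifman\cite{SC} and by the local kernels of Berry and Sauer.\cite{BS} Banisch et al.\cite{Ban} showed how to reweight biased data to a prescribed target measure, and Sule, Evans, and Cameron\cite{SEC} obtained sharp error estimates for this reweighting with an isotropic kernel. Evans, Cameron, and Tiwary treated the Mahalanobis kernel for a general diffusion matrix\cite{ECT1} and then combined it with reweighting.\cite{ECT2} Theorem 1 of Ref.~\onlinecite{ECT2} states that the resulting algorithm, {\tt tm-mmap}, recovers the generator as the bandwidth tends to zero.

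The proof of that theorem is computational. It imports an expansion of the kernel operator from Appendices C and D of Ref.~\onlinecite{ECT1} and carries it through two normalizations, after which many of the terms cancel.

In this work, we prove the theorem without that expansion. We use the following fact: if $S(x,y)=S(y,x)$, then
\begin{equation}
\label{eq:half}
\nabla_y S(x,y)\big|_{y=x}=\tfrac12\nabla_x\big[S(x,x)\big].
\end{equation}
It allows us to evaluate a Gaussian integral first and differentiate afterwards. The derivative that remains outside the integral is the divergence in the generator.

The underlying principle, that reversible jumps lead to Fick's law, is classical.\cite{vK,Cal} Symmetric kernels have been used to approximate divergence-form equations by Molino and Rossi,\cite{MR} and the device of treating the jump vector as a variable independent of the two endpoints appears in Alfaro et al.\cite{Alf} For graph Laplacians, kernel symmetry is exploited geometrically in Ref.~\onlinecite{BS} and, closest to our argument, in the recent work of Xu.\cite{Xu} Our contribution is to apply \eqref{eq:half} to the kernel, the weights, and the test function all at once, and to supply the estimate at infinity that the reweighting requires.

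Section~\ref{sec:background} defines the operators. Section~\ref{sec:method} describes the result and the method, Section~\ref{sec:discussion} compares the method with other approaches, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:supp}, on which the proof does not depend, treats the convergence rate and the hypotheses on the sampling density.

\section{Background}
\label{sec:background}

\subsection{Dynamics in collective variables}

The collective variables range over $\Omega=\mathbb T^k\times\R^{d-k}$. Given a free energy $F$, an inverse temperature $\beta>0$, and a symmetric positive definite diffusion matrix $M(x)$, they evolve by
\[
dx_t=\big[-M\nabla F+\beta^{-1}\nabla\cdot M\big](x_t)\,dt+\sqrt{2\beta^{-1}}\,M^{1/2}(x_t)\,dW_t,
\]
where $[\nabla\cdot M]_i=\sum_j\partial_jM_{ij}$. In terms of the \emph{target measure} $\mu=e^{-\beta F}$, the generator is
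\begin{equation}
\label{eq:gen}
\mathcal Lf=\big(-M\nabla F+\beta^{-1}\nabla\cdot M\big)^{\top}\nabla f+\beta^{-1}\tr[M\nabla\nabla f]
=\frac{1}{\beta\mu}\nabla\cdot(\mu M\nabla f).
\end{equation}

\subsection{Target measure Mahalanobis diffusion map}

Write $A=M^{-1}$ and $|M|=\det M$. For a bandwidth $\epsilon>0$ and a sampling probability density $\rho$, the \emph{Mahalanobis kernel} and the \emph{kernel density estimator} are
\begin{align}
k_\epsilon(x,y)&=\exp\Big(-\frac{(y-x)^\top[A(x)+A(y)](y-x)}{4\epsilon}\Big),\label{eq:kernel}\\
\rho_\epsilon(x)&=\frac1{c_\epsilon(x)}\int_\Omega k_\epsilon(x,y)\rho(y)\,dy.\label{eq:kde}
\end{align}
Ref.~\onlinecite{ECT2} gives two expressions for $c_\epsilon(x)$, namely $\int_\Omega k_\epsilon(x,y)\,dy$ and $(2\pi\epsilon)^{d/2}|M(x)|^{1/2}$. In general they agree only asymptotically. Our proof applies to either one.

With the weight $w=\mu^{1/2}|M|^{-1/4}$, the operators of {\tt tm-mmap} are
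\begin{equation}
\label{eq:ops}
\mathcal K_{\epsilon,\mu}f(x)=\int_\Omega k_\epsilon(x,y)\,w(y)\frac{\rho(y)}{\rho_\epsilon(y)}f(y)\,dy,
\qquad
\mathcal L_{\epsilon,\mu}f=\frac1\epsilon\Big(\frac{\mathcal K_{\epsilon,\mu}f}{\mathcal K_{\epsilon,\mu}\mathbf 1}-f\Big).
\end{equation}

\section{Proposed Methodology}
\label{sec:method}

\subsection{The convergence result}

The statement to be proved is that $\mathcal L_{\epsilon,\mu}f\to\frac\beta2\mathcal Lf$ pointwise as $\epsilon\to0$. Theorem~\ref{thm:main} establishes it for
\begin{itemize}
\item a $C^1$ diffusion matrix whose inverse has bounded entries and determinant bounded away from zero,
\item a $C^1$ target measure $\mu=e^{-\beta F}$,
\item a bounded $C^2$ function $f$, and
\item a sampling density that is positive and $C^1$ near the point of evaluation and satisfies $\int_\Omega\mu\rho\,dx<\infty$.
\end{itemize}
The first three conditions are weaker than those of Ref.~\onlinecite{ECT2}. As for $\rho$, the statement there mentions only that $\mu$ is absolutely continuous with respect to it. The proof there, however, divides by $\rho$ and applies to $\rho$ a lemma about smooth bounded functions, so $\rho$ is tacitly positive, smooth, and bounded. Since $\mu$ is assumed integrable there, our fourth condition then holds at every point of $\Omega$. Absolute continuity alone is not enough: Appendix~\ref{app:supp} shows that none of the three parts of the fourth condition can simply be dropped.

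\subsection{Obtaining the drift from symmetry}

Let $\hat k_\epsilon=(2\pi\epsilon)^{-d/2}k_\epsilon$. We multiply the numerator and denominator in \eqref{eq:ops} by $(2\pi\epsilon)^{-d/2}w(x)$, as in the usual symmetric normalization of diffusion maps,\cite{CL,SEC} and get
\begin{equation}
\label{eq:ratio}
\mathcal L_{\epsilon,\mu}f(x)=\frac1\epsilon\cdot
\frac{\displaystyle\int_\Omega\hat k_\epsilon(x,y)\,w(x)w(y)\,[f(y)-f(x)]\,\frac{\rho(y)}{\rho_\epsilon(y)}\,dy}
{\displaystyle\int_\Omega\hat k_\epsilon(x,y)\,w(x)w(y)\,\frac{\rho(y)}{\rho_\epsilon(y)}\,dy}.
\end{equation}
For a typical jump, $f(y)-f(x)=O(\sqrt\epsilon)$. To discard the factor $\rho/\rho_\epsilon$, it is therefore enough to know that it equals $1+o(\sqrt\epsilon)$ near $x$ and that long jumps are negligible. Moreover, $f(y)-f(x)$ is the inner product of $y-x$ with the average of $\nabla f$ over the segment from $x$ to $y$, and this average is symmetric in $x$ and $y$. Thus the denominator is the mass of a symmetric kernel, and the numerator is a sum of first moments of symmetric kernels. By \eqref{eq:half}, the first moment of such a kernel is, to leading order, half the divergence of its second moment. This is Lemma~\ref{lem:sym}. Long jumps are handled by Lemma~\ref{lem:tail}.

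\section{Discussion}
\label{sec:discussion}

We know of no earlier proof of the theorem other than that of Refs.~\onlinecite{ECT1,ECT2}. The expansion used there has two coefficients, $\omega_1$ and $\omega_2$. The second involves second derivatives of $M^{-1}$ and eventually cancels, as do the second derivatives of $\rho$ and $\mu$. None of these quantities arises here. The first coefficient carries the drift. Computing it by expanding the exponent of \eqref{eq:kernel} about $x$ takes fourth Gaussian moments and the formulas for the derivatives of an inverse matrix and of a determinant. We need none of these either. The value $\omega_1=-\frac12|M|^{-1/2}\nabla\cdot(|M|^{1/2}M)$ can be read off from the case $a=1$ of Lemma~\ref{lem:sym}.

Another possible route is geometric. Xu\cite{Xu} uses symmetry to show that, on a compact manifold, a smooth nondegenerate symmetric divergence equals a squared geodesic distance up to a fourth-order error. The Coifman--Lafon expansion can then be repeated in the induced metric. For {\tt tm-mmap}, this route would require the geodesics of the metric $M^{-1}$, the expansion on a curved manifold, the two normalizations, and a separate treatment of noncompact $\Omega$. Identity \eqref{eq:half} uses the same symmetry in the given flat coordinates.

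The estimate for long jumps is not a cost peculiar to our method. If $\Omega$ is a torus and $\rho$ is positive and continuous, then $\rho/\rho_\epsilon$ is bounded uniformly in $\epsilon\le 1$ and Lemma~\ref{lem:tail} is immediate. On an unbounded domain, the expansion of $\rho/\rho_\epsilon$ need not be uniform and $\mu$ need not be bounded, so any proof has to control the integrals at infinity. Ref.~\onlinecite{ECT2} integrates the pointwise expansion over $\Omega$ and leaves this step implicit.

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for {\tt tm-mmap} follows from two elementary facts.
\begin{itemize}
\item For a symmetric kernel, the drift is half the divergence of the second moment (Lemma~\ref{lem:sym}). This also explains the factor $|M|^{-1/4}$ in the algorithm: it makes the mass $w^2|M|^{1/2}$ of the weighted kernel equal to $\mu$.
\item Long jumps remain exponentially unlikely after reweighting (Lemma~\ref{lem:tail}).
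\end{itemize}

\appendix

\section{Convergence proof}
\label{app:proof}

The operators are defined by \eqref{eq:gen}--\eqref{eq:ops}, with either choice of $c_\epsilon$.

\begin{assumption}
\label{ass:domain}
$\Omega=\mathbb T^k\times\R^{d-k}$ with $0\le k\le d$, where $\mathbb T^k$ is a flat product of circles. The difference $y-x$ denotes the shortest vector from $x$ to $y$, which is unique for almost every $y$.
\end{assumption}

\begin{assumption}
\label{ass:M}
$M(x)$ is symmetric positive definite. Its inverse $A(x)$ is $C^1$, has bounded entries, and has determinant bounded away from zero.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:domain} and~\ref{ass:M} hold. Let $\mu=e^{-\beta F}\in C^1(\Omega)$, let $\rho$ be a probability density with $\int_\Omega\mu\rho\,dx<\infty$, and let $f\in C^2(\Omega)$ be bounded. If $\rho$ is positive and $C^1$ near $x_0$, then $\mathcal L_{\epsilon,\mu}f(x_0)$ is well defined for small $\epsilon$, and
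\begin{equation}
\label{eq:main}
\lim_{\epsilon\to0}\mathcal L_{\epsilon,\mu}f(x_0)=\frac\beta2\,\mathcal Lf(x_0).
\end{equation}
In particular, \eqref{eq:main} holds at every $x_0\in\Omega$ if $\mu$ is integrable and $\rho$ is positive, smooth, and bounded.
\end{theorem}

By Assumption~\ref{ass:M}, the eigenvalues of $A$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. Hence
\begin{equation}
\label{eq:gauss}
e^{-\Lambda\|y-x\|^2/(2\epsilon)}\le k_\epsilon(x,y)\le e^{-\lambda\|y-x\|^2/(2\epsilon)}.
\end{equation}
Fix $\delta>0$ so small that the closed ball $U$ of radius $2\delta$ about $x_0$ is Euclidean and $\rho$ is positive and $C^1$ on it. Let $B=B_\delta(x_0)$ be the concentric open ball of radius $\delta$. We write $h=\sqrt\epsilon$ and recall that $\hat k_\epsilon=(2\pi\epsilon)^{-d/2}k_\epsilon$. The letters $c$ and $C$ denote positive constants that do not depend on $\epsilon$ or on the running variables.

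The proof uses two lemmas, one for short jumps and one for long jumps.

\begin{lemma}
\label{lem:sym}
Let $a\in C^1(U\times U)$ satisfy $a(x,y)=a(y,x)$, and set $m(x)=|M(x)|^{1/2}a(x,x)$. Then, uniformly in $x\in B$,
\begin{align}
\int_{B_\delta(x)}\hat k_\epsilon(x,y)\,a(x,y)\,dy&=m(x)+o(h),\label{eq:mass}\\
\int_{B_\delta(x)}\hat k_\epsilon(x,y)\,a(x,y)\,(y-x)\,dy&=\frac\epsilon2\,\nabla\cdot(mM)(x)+o(\epsilon).\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
For $x,y\in U$ and $z\in\R^d$, put
\[
S(x,y,z)=(2\pi)^{-d/2}a(x,y)\,e^{-\frac14z^\top[A(x)+A(y)]z},\qquad g(x,z)=S(x,x,z).
\]
The substitution $y=x+hz$ turns $\hat k_\epsilon\,a\,dy$ into $S(x,x+hz,z)\,dz$, with $\|z\|<\delta/h$. The function $g(x,\cdot)$ is $m(x)$ times the centered Gaussian density with covariance $M(x)$, so
\begin{equation}
\label{eq:moments}
\int_{\R^d}g\,dz=m,\qquad\int_{\R^d}z\,g\,dz=0,\qquad\int_{\R^d}zz^\top g\,dz=mM.
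\end{equation}
Since $S$ is symmetric in $x$ and $y$, the chain rule gives $\nabla_xg(x,z)=2\nabla_yS(x,x,z)$. Therefore
\begin{equation}
\label{eq:taylor}
S(x,x+hz,z)=g(x,z)+\frac h2\,\nabla_x\cdot\big[z\,g(x,z)\big]+hR_h(x,z),
\end{equation}
where $R_h(x,z)=\int_0^1z^\top[\nabla_yS(x,x+thz,z)-\nabla_yS(x,x,z)]\,dt$.

Integrate \eqref{eq:taylor} against $1$ and against $y-x=hz$. On $U\times U$, both $S$ and $\nabla_yS$ are bounded by $C(1+\|z\|^2)e^{-\lambda\|z\|^2/2}$. For fixed $z$, uniform continuity of $\nabla_yS$ gives $\sup_{x\in B}|R_h(x,z)|\to0$. By dominated convergence, the remainder contributes $o(h)$ and $o(h^2)$, respectively. In the other two terms, the same bound lets us extend the integrals to $\R^d$ with an exponentially small error and then take $\nabla_x$ outside. Now \eqref{eq:moments} gives \eqref{eq:mass} and \eqref{eq:drift}.
\end{proof}

\begin{lemma}
\label{lem:tail}
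Under the hypotheses of Theorem~\ref{thm:main}, for small $\epsilon$,
\[
\int_{\Omega\setminus B}k_\epsilon(x_0,y)\,w(y)\frac{\rho(y)}{\rho_\epsilon(y)}\,dy\le Ce^{-c/\epsilon}.
\]
\end{lemma}

\begin{proof}
Write $\kappa(y)=k_\epsilon(x_0,y)$ and $p(y)=\int_\Omega k_\epsilon(y,y')\rho(y')\,dy'$. Since $c_\epsilon$ and $|M|^{-1/4}$ are bounded, the integrand is at most $C\kappa\mu^{1/2}\rho/p$. We bound $p(y)$ from below in two ways.

The first bound uses the mass of $\rho$ near $y$, by a covering argument familiar from kernel regression.\cite{DW} Partition $\Omega$ into boxes $Q$ with sides between $h/2$ and $h$, and let $\rho(Q)=\int_Q\rho\,dy$. By \eqref{eq:gauss},
\begin{equation}
\label{eq:low1}
p(y)\ge e^{-\Lambda d/2}\rho(Q)\qquad\text{for }y\in Q.
\end{equation}

The second bound uses the mass of $\rho$ near $x_0$. Let $y\notin B$ and $v=y-x_0$, so that $\|v\|\ge\delta$. Consider $y'=x_0+u$ with $\|u\|<r\le\delta$ and $u_iv_i\ge0$ for all $i$. The sign condition ensures that $y-y'=v-u$ also in the periodic coordinates. Since $A$ is bounded on $\Omega$ and Lipschitz on $U$,
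\begin{align*}
(v-u)^\top[A(y)+A(y')](v-u)&\le v^\top[A(y)+A(x_0)]v+Cr\|v\|^2\\
&\le\tfrac32\,v^\top[A(y)+A(x_0)]v,
\end{align*}
where $C$ does not depend on $r$, and $r$ is fixed so that $Cr\le\lambda$. In other words, $k_\epsilon(y,y')\ge\kappa(y)^{3/2}$. These points $y'$ fill at least a fraction $2^{-d}$ of $B_r(x_0)$, where $\rho$ is bounded away from zero. Hence
\begin{equation}
\label{eq:low2}
p(y)\ge c\,\kappa(y)^{3/2}\qquad\text{for }y\notin B.
\end{equation}

The geometric mean of \eqref{eq:low1} and \eqref{eq:low2} gives $p\ge c\,\kappa^{3/4}\rho(Q)^{1/2}$ on $Q\setminus B$. The Cauchy--Schwarz inequality gives $\int_Q\mu^{1/2}\rho\,dy\le\rho(Q)^{1/2}\big(\int_\Omega\mu\rho\,dy\big)^{1/2}$. Boxes with $\rho(Q)=0$ contribute nothing, and for the others we obtain
\[
\int_{Q\setminus B}\frac{\kappa\,\mu^{1/2}\rho}{p}\,dy\le C\sup_{Q\setminus B}\kappa^{1/4}
\le Ce^{-\lambda\delta^2/(16\epsilon)}\sup_{y\in Q}e^{-\lambda\|y-x_0\|^2/(16\epsilon)}.
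\]
For $n\ge1$, at most $Cn^d$ boxes meet $B_{nh}(x_0)$. The last suprema therefore sum to at most $C\sum_{n\ge1}n^de^{-\lambda(n-1)^2/16}$, which is finite and independent of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First we remove the sampling density. Apply \eqref{eq:mass} with $a=1$ and with $a(x,y)=\rho(x)\rho(y)$. By \eqref{eq:gauss} and $\int_\Omega\rho\,dy=1$, the integrals of $\hat k_\epsilon$ and $\hat k_\epsilon\rho$ outside $B_\delta(x)$ are exponentially small. Thus, uniformly in $x\in B$,
\[
\int_\Omega\hat k_\epsilon(x,y)\,dy=|M(x)|^{1/2}+o(h),\qquad
\int_\Omega\hat k_\epsilon(x,y)\rho(y)\,dy=|M(x)|^{1/2}\rho(x)+o(h).
\]
For either choice of $c_\epsilon$, it follows that $\rho/\rho_\epsilon=1+o(h)$ uniformly on $B$.

Let $N$ and $D$ be the upper and lower integrals in \eqref{eq:ratio} at $x=x_0$, so that $\mathcal L_{\epsilon,\mu}f(x_0)=N/(\epsilon D)$. By Lemma~\ref{lem:tail} and the boundedness of $f$, both converge absolutely, and restricting them to $B$ changes them by exponentially small amounts. Replacing $\rho/\rho_\epsilon$ by $1$ on $B$ then changes $D$ by $o(h)$, and changes $N$ by at most
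\[
o(h)\int_B\hat k_\epsilon(x_0,y)\|y-x_0\|\,dy=o(\epsilon).
\]

It remains to apply Lemma~\ref{lem:sym} to what is left. Since $w^2|M|^{1/2}=\mu$, Eq.~\eqref{eq:mass} with $a(x,y)=w(x)w(y)$ gives $D=\mu(x_0)+o(1)$. For $N$, write
\[
w(x)w(y)[f(y)-f(x)]=\sum_{i=1}^da_i(x,y)\,(y-x)_i,
\]
where
\[
a_i(x,y)=w(x)w(y)\int_0^1\partial_if\big(x+t(y-x)\big)\,dt.
\]
Each $a_i$ is $C^1$ and symmetric on $U\times U$, and the corresponding function $m$ is $\mu\,\partial_if$. Taking the $i$th component of \eqref{eq:drift} for $a_i$ and summing over $i$, we get
\[
N=\frac\epsilon2\,\nabla\cdot(\mu M\nabla f)(x_0)+o(\epsilon).
\]
Therefore, by \eqref{eq:gen},
\[
\lim_{\epsilon\to0}\frac{N}{\epsilon D}=\frac{\nabla\cdot(\mu M\nabla f)(x_0)}{2\mu(x_0)}=\frac\beta2\,\mathcal Lf(x_0).\qedhere
\]
\end{proof}

\section{Supplementary Results}
\label{app:supp}

\subsection{The convergence rate}

Theorem 1 of Ref.~\onlinecite{ECT2} asserts only the limit, but its proof displays an error $O(\epsilon)$. Our argument also gives this rate under the regularity used there, that is, for smooth $M$, $\rho$, $f$ and $\mu\in C^4$.

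Continue \eqref{eq:taylor} through order $h^2$. The remainder is bounded by $Ch^3e^{-c\|z\|^2}$, and the coefficient of $h^2$ is even in $z$ and $C^1$ in $x$. Hence the error in \eqref{eq:drift} is $O(\epsilon^2)$, and the error in \eqref{eq:mass} is $\epsilon$ times a $C^1$ function plus $O(h^3)$. Consequently, for some $C^1$ function $\gamma$ and all $y\in B$,
\[
\frac{\rho(y)}{\rho_\epsilon(y)}=1+\epsilon\gamma(y)+O(h^3)=1+\epsilon\gamma(x_0)+O\big(\epsilon\|y-x_0\|+h^3\big).
\]
The last term contributes $O(\epsilon^2)$ to $N$, and the constant $\epsilon\gamma(x_0)$ multiplies an integral of size $O(\epsilon)$. Thus $N=\frac\epsilon2\nabla\cdot(\mu M\nabla f)(x_0)+O(\epsilon^2)$ and $D=\mu(x_0)+O(\epsilon)$, which gives the rate.

\subsection{The hypotheses on the sampling density}

In the following examples, $d=1$, $M=1$, and $x_0=0$. The target measure is smooth, positive, integrable, and absolutely continuous with respect to $\rho$. The factor $c_\epsilon$ is constant and cancels in \eqref{eq:ratio}, so we may take $c_\epsilon=\int_\Omega k_\epsilon\,dy$. Let $Z$ be a standard normal random variable.

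\emph{Positivity.} On the circle $[-\pi,\pi]$, take $\mu=1$, $\rho\propto1-\cos y$, and $f=1-\cos y$. Then $\rho/\rho_\epsilon=(1-\cos y)/(1-\theta_\epsilon\cos y)$ with $\theta_\epsilon=1-\epsilon/2+o(\epsilon)$. For small $\epsilon$ this ratio is at most $2$, and at $y=hz$ it tends to $\psi(z)=z^2/(1+z^2)$. By dominated convergence,
\[
\mathcal L_{\epsilon,\mu}f(0)\to\frac{\mathbb E[Z^2\psi(Z)]}{2\,\mathbb E[\psi(Z)]}>\frac12=\frac\beta2\mathcal Lf(0).
\]
The inequality holds because $\psi$ is a strictly increasing function of $z^2$.

\emph{Regularity.} On the same circle, take $\mu=1$, $\rho\propto2+\sgn y$, and $f=\sin y$. The ratio $\rho/\rho_\epsilon$ is at most $3$, and at $y=hz$ it tends to $\psi(z)=(2+\sgn z)/(2+\erf(z/\sqrt2))$. Since $\psi(z)-1$ has the sign of $z$,
\[
h\,\mathcal L_{\epsilon,\mu}f(0)\to\frac{\mathbb E[Z\psi(Z)]}{\mathbb E[\psi(Z)]}>0,
\]
so $\mathcal L_{\epsilon,\mu}f(0)$ diverges.

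\emph{Integrability of $\mu\rho$.} On $\R$, let $\phi\ge0$ be a nonzero smooth function supported in $[0,1]$, and take
\[
\mu=\rho\propto e^{-y^2}+\sum_{n\ge1}2^{-n}e^{n^3}\phi\big(e^{n^3}(y-n)\big).
\]
This density is smooth and positive. Since $\rho_\epsilon\le(2\pi\epsilon)^{-1/2}$, for every $\epsilon>0$ we have
\[
\mathcal K_{\epsilon,\mu}\mathbf 1(0)\ge c\sqrt\epsilon\sum_{n\ge1}e^{-(n+1)^2/(2\epsilon)}\,2^{-3n/2}\,e^{n^3/2}=\infty,
\]
so the operator $\mathcal L_{\epsilon,\mu}$ is not defined.

\end{document}
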